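\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{The Limiting Minimax Risk of Dominance-Based Provider Evaluation\\ with Rough Propensity Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Provider profiling ends in a decision, such as an award, a penalty list or a league table. We ask how accurate the decision can be if it is charged only for contradicting dominance, meaning that one provider beats another by a margin $\Delta$ for every type of patient. We consider $n$ patients, a fixed number $m$ of providers, binary outcomes, no unmeasured confounding, and $\beta$-H\"older outcome regressions in $d$ covariates, with $\beta\le1$ and $d>2\beta$. Propensity scores need not be smooth and may follow any prescribed pattern of positivity violations. For every finite decision problem with monotone loss, we find the exact limit of the minimax risk away from the critical margins $\rho_r=n^{-r\beta/\{2\beta+(r-1)d\}}$, $2\le r\le m$. The limit is a staircase. Its $r$th step is the value of a finite game on directed graphs, and is attained by matching patients within groups of at most $r$ providers. We then bound these values when all providers share some common support and $r<m$. On the $r$th step, the best guaranteed chance of rewarding an undominated provider is within a factor two of $r/m$. The share of misordered pairs in a league table is of order $r^{-2}$, and the share of a penalized quartile that is wrongly penalized is of order $\min\{1,\log(4m/r)/r\}$. As a result, the exponent of the minimax separation rate depends on the error that is tolerated.
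\end{abstract}

\noindent\textbf{Keywords:} directed cycles; matching; minimax lower bounds; positivity; provider profiling

\section{Introduction}

Healthcare providers are profiled so that patients and payers can act on differences in quality. Because providers treat different patients, their outcomes must first be adjusted for case-mix. Direct standardization evaluates all providers on one population. Its results can be compared, but it needs every provider to treat every type of patient. Indirect standardization evaluates each provider on its own patients \citep{daignault2017}. It dispenses with this positivity condition, but it can place a provider behind a competitor that is worse for every patient \citep{roessler2021}.

\citet{susmann2024} give efficiency bounds for both kinds of parameter, together with estimators that attain the bounds when the nuisance functions are estimated well enough. In their study of 84 dialysis providers, positivity was too doubtful for direct standardization to be used. They suggest, as a possible remedy, standardizing directly within groups of similar providers. This raises the question of how much can be gained by that remedy, or by any other change of parameter and estimator.

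Earlier work gives partial answers. Pairwise comparisons made on different matched populations can be intransitive \citep{lopez2017}, which motivates the use of one overlap population for all treatments \citep{li2019}. Closest to our question, \citet{mcclean2024} require that parameters respect dominance between treatments. They prove that a support common to all treatments is necessary for identifying such parameters when these are defined by dynamic stochastic interventions. Their theorem concerns parameters that never contradict dominance. It does not say how often errors must occur when common support fails, or when it holds but the data are sparse. Minimax theory for causal inference has concentrated on estimating a specified parameter, with two treatments \citep{robins2009,kennedy2024,zeng2024} or with many \citep{kramer2026}.

We make two contributions, in a model with a fixed number of providers, H\"older outcome regressions of low smoothness, and no smoothness conditions on the propensity scores. The first is the limiting minimax risk, including its constant, of every finite decision problem whose loss is monotone in the dominance relation. The result covers all patterns of positivity violations and all small margins away from finitely many critical scales. At each such margin there is an integer $r$ for which the sample is worth exactly as much, in the minimax sense, as one directed graph. This graph contains the true dominance relation and has no cycle inside any group of at most $r$ overlapping providers. Sparse data and positivity violations thus limit profiling through the same mechanism. Standardization within groups is asymptotically minimax, provided that all such groups are used and their verdicts are suitably combined.

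The second contribution is to evaluate the limit for concrete decisions under common support. We obtain matching orders for awards, league tables and penalty lists, and the three orders are different. For example, there is a polynomial range of margins in which every dominance between two providers can be called correctly with probability tending to one. In the same range, no procedure can guarantee a limiting chance above $2/m$ of choosing an undominated provider. A blind guess guarantees $1/m$.

Section~\ref{sec:causal} sets out the model and determines what unlimited data can achieve. Section~\ref{sec:eff} gives the lower bound, and Section~\ref{sec:est} gives a procedure that attains it. Section~\ref{sec:app} applies the results to four profiling tasks, and Section~\ref{sec:disc} discusses their limitations. Proofs are collected in the Supplemental Material.

\section{Causal Framework}\label{sec:causal}

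The data are $n$ independent copies of $O=(W,A,Y)$. Here $W\in[0,1]^d$ holds the patient covariates, $A\in[m]=\{1,\dots,m\}$ is the provider, with $m\ge2$, and $Y\in\{0,1\}$ indicates an adverse outcome.

\paragraph{Notation}
A \emph{digraph} $H$ is a set of ordered pairs of distinct providers, called arcs. Cycles in a digraph are always directed, and two opposite arcs form a cycle of length two. We write $H[S]$ for the arcs with both ends in $S$. An \emph{order} is a strict partial order on $[m]$, viewed as a digraph. Unless called absolute, the positive constants $c$, $C$ and $\Delta_0$ may depend on the model parameters $(m,d,\beta,L,\cS,\kappa)$ introduced below. They never depend on $n$ or $\Delta$. We write $x_n\ll y_n$ for $x_n/y_n\to0$.

\subsection{Causal Model}

Let $Y^a$ be the outcome under treatment by provider $a$, so that $Y=Y^A$. Let $P$ be the law of $(W,A,Y^1,\dots,Y^m)$, and put
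\[
\pi(a,w)=P(A=a\mid W=w),\qquad \mu(a,w)=\E_P[Y^a\mid W=w].
\]
Fix $L>0$ and $0<\beta\le1$ with $2\beta<d$. Fix also a family $\cS$ of nonempty subsets of $[m]$ that contains all singletons and all nonempty subsets of its members. It lists the groups of providers that have patient types in common.

\begin{assumption}[Exchangeability]\label{as:exch}
$Y^a\indep A\mid W$ for every $a$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
$|\mu(a,w)-\mu(a,w')|\le L\|w-w'\|_\infty^\beta$ for all $a,w,w'$.
\end{assumption}

\begin{assumption}[Overlap pattern]\label{as:overlap}
Almost surely $\{a:\pi(a,W)>0\}\in\cS$. Moreover, $\E_P[\min_{a\in S}\pi(a,W)]\ge\kappa$ for every $S\in\cS$.
\end{assumption}

The model $\mathcal M$ consists of all laws satisfying these assumptions. Let $\Sigma$ be the set of probability vectors on $[m]$ whose support belongs to $\cS$. We take $\kappa>0$ to be strictly feasible, in the sense that some finitely supported distribution $\nu=\nu_0$ on $\Sigma$ satisfies
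\begin{equation}\label{eq:slack}
\int\min_{a\in S}p_a\,d\nu(p)>\kappa\qquad\text{for all }S\in\cS .
\end{equation}
We speak of \emph{common support} when $\cS$ contains every nonempty subset of $[m]$. In that case every $\kappa\in(0,1/m)$ is allowed.

\subsection{Causal Estimands}

For a margin $\Delta\in(0,1]$, the \emph{dominance order} is
\[
D_\Delta(P)=\{(a,b):\ \mu(a,W)+\Delta\le\mu(b,W)\text{ almost surely}\}.
\]
An arc points from the better provider to the worse one. This is the relation used by \citet{mcclean2024}, with a margin added. If $(a,b)\in D_\Delta(P)$, then direct standardization to any subpopulation defined by $W$ favors $a$ by at least $\Delta$. Judging decisions against $D_\Delta(P)$ therefore leaves the analyst free to choose the reference population.

A \emph{task} consists of a finite set $\mathcal D$ of decisions and a finite set $\mathcal L$ of losses. Each $\ell\in\mathcal L$ assigns a number $\ell(\delta,D)\in[0,1]$ to a decision $\delta$ and an order $D$. We require the losses to be monotone:
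\[
D\subseteq D'\quad\Longrightarrow\quad \ell(\delta,D)\le\ell(\delta,D').
\]
Most tasks have one loss. Allowing several lets us ask for a separate guarantee for each pair of providers. The minimax risk is
\[
R_n(\Delta)=\inf_{\hat\delta}\ \sup_{P\in\mathcal M}\ \max_{\ell\in\mathcal L}\ \E_P\big[\ell(\hat\delta,D_\Delta(P))\big].
\]
The infimum runs over all possibly randomized procedures, including those built on standardized ratios, funnel plots or shrinkage.

\subsection{Causal Identification}

Suppose the analyst is told only that the dominance order lies inside a digraph $H$. The best guarantee is then
\begin{equation}\label{eq:val}
\val(H)=\min_q\ \max_{\ell\in\mathcal L}\ \max_{\text{orders }D\subseteq H}\ \sum_{\delta\in\mathcal D}q(\delta)\,\ell(\delta,D),
\end{equation}
where $q$ ranges over distributions on $\mathcal D$. Call $H$ \emph{$r$-consistent} if $H[S]$ is acyclic for every $S\in\cS$ with $|S|\le r$, and define
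\[
V_r=\max\{\val(H):H\text{ is $r$-consistent}\},\qquad 1\le r\le m .
\]
Then $V_1\ge\dots\ge V_m$, and $V_1$ is the value of the game played without data. These numbers depend only on the task and on $\cS$, and each can be computed by solving finitely many linear programs. The last of them is the error left by the positivity violations.

\begin{theorem}[Risk with unlimited data]\label{thm:id}
There is $\Delta_0>0$ such that, for every task and every fixed $\Delta\le\Delta_0$, we have $R_n(\Delta)\ge V_m$ for all $n$, and $R_n(\Delta)\to V_m$ as $n\to\infty$.
\end{theorem}

For a simple case, take three providers that overlap only in pairs. Provider 1 may beat provider 2 on the patients they share, while 2 beats 3 and 3 beats 1 on theirs. Any one of these three comparisons could extend to a dominance, and every ranking contradicts at least one of them.

\section{Efficiency Theory}\label{sec:eff}

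The dominance order is discrete, so we measure efficiency by minimax risk in place of the variance of an influence function. Define
\[
I_r=n\Delta^2\big(n\Delta^{d/\beta}\big)^{r-1},\qquad \rho_r=n^{-r\beta/\{2\beta+(r-1)d\}},
\]
so that $I_r=(\Delta/\rho_r)^{2+(r-1)d/\beta}$. Because $2\beta<d$,
\[
n^{-1/2}=\rho_1\ll\rho_2\ll\dots\ll\rho_m\ll n^{-\beta/d}.
\]
To interpret $I_r$, divide the covariate space into cells on which $\mu$ varies by about $\Delta$. When patients are spread thinly and evenly over the cells, $I_r$ is of the order of $\Delta^2$ times the number of cells holding $r$ patients.

\begin{theorem}[Lower bound]\label{thm:lower}
There are $C,\Delta_0>0$ such that, for every task, $1\le r<m$, $n\ge1$ and $\Delta\le\Delta_0$,
\[
R_n(\Delta)\ge V_r-C\sqrt{I_{r+1}} .
\]
Under common support, the bound remains true if the model is restricted by $\pi(a,W)\ge c$ for all $a$, with $c>0$ a sufficiently small constant.
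\end{theorem}

The main step is to show that all orders inside an $r$-consistent digraph can be made exactly indistinguishable to $r$ patients from one cell. In the next statement, $p$ represents the propensity scores in a cell and $u$ the rescaled outcome regressions.

\begin{theorem}[Simultaneous moment matching]\label{thm:moments}
Let $H$ be $r$-consistent. There are $\gamma>0$, a distribution $\nu$ on $\Sigma$ satisfying \eqref{eq:slack}, and, for each order $D\subseteq H$, a finitely supported law $\Pi_D$ of $(p,u)\in\Sigma\times[-1,1]^m$, with the following properties.
\begin{enumerate}
\item Under every $\Pi_D$, the law of $p$ is $\nu$.
\item Under $\Pi_D$, almost surely $u_a+\gamma\le u_b$ for all $(a,b)\in D$.
\item For all $N\le r$, $a_1,\dots,a_N\in[m]$ and $T\subseteq[N]$, the moment
$\E_{\Pi_D}\big[\prod_{i\le N}p_{a_i}\prod_{i\in T}u_{a_i}\big]$
does not depend on $D$.
\end{enumerate}
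Under common support, the atoms of $\nu$ can be taken to have positive coordinates.
\end{theorem}

Constructing priors by duality with polynomials is a standard device \citep{lepski1999}. Moment matching is used for discrete confounders by \citet{zeng2024} and for rough designs by \citet{aronow2026}. Our cells are separated by gaps in the covariate density, as in \citet{kennedy2024}. Theorem~\ref{thm:moments} adds a combinatorial condition under which a whole family of order-constrained priors can be matched at once. Matching the whole family is what yields the exact constant $V_r$.

\section{Estimation}\label{sec:est}

The bound is attained by applying coarsened exact matching \citep{iacus2012} separately to each small group of overlapping providers. No propensity scores are estimated.

\subsection{Matching Within Groups}

Fix $r$ and $\Delta$. Partition $[0,1]^d$ into $J^d$ equal cubes, where $J=\lceil(2L/\Delta)^{1/\beta}\rceil$.
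\begin{enumerate}
\item Take each $S\in\cS$ with $2\le|S|\le r$ in turn. In every cube, form as many disjoint sets as possible that consist of one patient from each provider in $S$, using patients in order of their sample index. For $a\in S$, let $T_S(a)$ be the sum of the outcomes of the matched patients of provider $a$.
\item For $a\ne b$, put $(a,b)$ in $\hat H$ if $T_S(a)<T_S(b)$ for every such $S$ that contains both $a$ and $b$. If there is no such $S$, the arc is included.
\item Draw $\hat\delta$ from a distribution attaining the minimum in \eqref{eq:val} for $\hat H$.
\end{enumerate}
The digraph $\hat H$ is always $r$-consistent, since $T_S$ strictly increases along the arcs of $\hat H[S]$. It does not depend on the task.

\begin{theorem}[Upper bound]\label{thm:upper}
For $1\le r\le m$, $n\ge1$, $\Delta\in(0,1]$ and $P\in\mathcal M$,
\[
P\big(D_\Delta(P)\not\subseteq\hat H\big)\le Ce^{-c\min(I_1,I_r)} .
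\]
Consequently, for every task, $R_n(\Delta)\le V_r+Ce^{-c\min(I_1,I_r)}$.
\end{theorem}

The two bounds together give our main result.

\begin{theorem}[Limiting minimax risk]\label{thm:main}
Fix the model $\mathcal M$ of Section~\ref{sec:causal} and a task.
\begin{enumerate}
\item For margins $\Delta_n\in(0,\Delta_0]$,
\[
\lim_{n\to\infty}R_n(\Delta_n)=
\begin{cases}
V_1,&\Delta_n\ll\rho_2,\\
V_r,&\rho_r\ll\Delta_n\ll\rho_{r+1},\quad 2\le r<m,\\
V_m,&\rho_m\ll\Delta_n .
\end{cases}
\]
\item If $2\le r\le m$ and the tolerance $\eta$ satisfies $V_r<\eta<V_{r-1}$, then
\[
\inf\{\Delta:R_n(\Delta)\le\eta\}\asymp\rho_r\qquad(n\to\infty),
\]
with constants that may also depend on $\eta$ and the task.
\end{enumerate}
\end{theorem}

The first critical scale, $\rho_2=n^{-2\beta/(2\beta+d)}$, is familiar. It is the two-treatment rate of \citet{robins2008,robins2009} with the propensity smoothness set to zero. In the usual minimax separation problems, changing a fixed tolerance changes only the constant in the rate. Here it changes the exponent whenever it crosses a step of the staircase.

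\section{Application}\label{sec:app}

We now evaluate the steps for four tasks.

\paragraph{Award.} One provider $b$ is chosen. The loss is one if $(a,b)\in D$ for some $a$, and zero otherwise.

\paragraph{League table.} The providers are ranked from best to worst. An arc $(a,b)$ is \emph{reversed} if $b$ is placed ahead of $a$. The loss is the number of reversed arcs of $D$ divided by $\binom m2$.

\paragraph{Penalty list.} A set $F$ of $K=\lceil m/4\rceil$ providers is penalized. The loss is the share of them that dominate an unpenalized provider,
\[
K^{-1}\big|\{a\in F:(a,b)\in D\text{ for some }b\notin F\}\big| .
\]

\paragraph{League table with pairwise guarantees.} The providers are ranked, and there is one loss for each pair $(a,b)$. It equals one if $(a,b)$ belongs to $D$ and is reversed. Risk at most $\eta$ means that each dominance is respected with probability at least $1-\eta$.

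\begin{theorem}[Heights of the steps]\label{thm:tasks}
Assume common support. Then $V_m=0$ for all four tasks. Let $1\le r<m$ and $\xi=\min\{1,\log(4m/r)/r\}$. With absolute constants $c$ and $C$:
\begin{enumerate}
\item For the award, $(r+1)/(2m)\le1-V_r\le r/m$. If $m$ is even, then $1-V_2=2/m$.
\item For the league table, $c/r^2\le V_r\le C/r^2$.
\item For the penalty list, $c\,\xi\le V_r\le C\xi$.
\item For pairwise guarantees and $m\ge3$, $c\,\xi\le V_r\le C(\log m)(\log\log m)/r$.
\end{enumerate}
\end{theorem}

The proof draws on the extremal theory of digraphs without short cycles \citep{chvatal1983,seymour1995,even1998,fox2010}. The first three parts are sharp up to constants, while the fourth leaves a logarithmic gap. The conjecture of \citet{caccetta1978} would sharpen the first part to $1-V_r=r/m$ whenever $r$ divides $m$.

The tasks call for very different group sizes. A league table with average error $\eta$ needs $r$ of order $\min(m,\eta^{-1/2})$, so its exponent stays bounded away from $\beta/d$ however many providers there are. A penalty list with a small fixed error needs $r$ of order $\log m$. An award that goes to an undominated provider at least half of the time needs $r\ge m/2$.

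As an illustration, take Lipschitz regressions with $d=10$, so that $\rho_2=n^{-1/6}$ and $\rho_3=n^{-3/22}$. With three providers and pairwise guarantees, $(V_1,V_2,V_3)=(1/2,1/3,0)$. The separation rate is therefore $n^{-1/6}$ at error probability $0.4$ and $n^{-3/22}$ at error probability $0.3$. With 84 providers and $n^{-1/6}\ll\Delta_n\ll n^{-3/22}$, pair matching calls every dominance correctly with probability tending to one. Nevertheless, the best guaranteed chance of rewarding an undominated provider tends to $1/42$.

Theorem~\ref{thm:tasks} also applies to structural positivity violations. Suppose $\cS$ consists of all sets of at most $g<m$ providers. Then $m$-consistency for $\cS$ is the same as $g$-consistency under common support. By Theorem~\ref{thm:id}, the bounds with $r=g$ describe the error that remains at a small fixed margin when data are unlimited.

\section{Discussion}\label{sec:disc}

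Within our model and for dominance-based losses, these results determine how far one can improve on direct and indirect standardization. No choice of parameter or estimator passes below the staircase. A version of the grouping idea of \citet{susmann2024} reaches it, using all overlapping groups up to a size set by $n$ and $\Delta$. There is no conflict with their root-$n$ theory, whose conditions on nuisance estimation are not implied by our assumptions.

The results have several limitations. They are worst-case statements. The least favorable laws have rough propensity scores and a covariate density that vanishes between cells, and smoothness of either could change the answer. The number of providers is fixed as $n$ grows. The constant $\gamma$ comes from a compactness argument and is not explicit, so the numerical examples describe limits and say nothing about a particular dataset. Our procedure uses $L$, $\beta$ and $\cS$, and its last step may take time exponential in $m$. Finally, we have not determined the risk at the critical margins themselves, or the critical margins for $\beta>1$.

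\appendix
\section*{Supplemental Material}

Two facts are used in both lower-bound constructions. First, any covariate law, propensity scores and regressions $\mu\in[0,1]$ arise from a law satisfying Assumption~\ref{as:exch}: set $Y^a=\I[U\le\mu(a,W)]$, with $U$ uniform and independent of $(W,A)$. Second, Assumption~\ref{as:smooth} need only be checked on the support of $W$. Since $\beta\le1$, the function $\inf_{w'}\{\mu(a,w')+L\|w-w'\|_\infty^\beta\}$, with $w'$ ranging over that support, is an extension with the same H\"older constant. It can then be truncated to $[0,1]$.

\section{Proof of Theorem~\ref{thm:id}}

Let $H$ be $m$-consistent with $\val(H)=V_m$. Give each atom $p$ of $\nu_0$ its own point $w_p\in[0,1]^d$. Set $P(W=w_p)=\nu_0(\{p\})$ and $\pi(\cdot,w_p)=p$. Then Assumption~\ref{as:overlap} holds.

Fix an atom $p$, with support $S$. As $H[S]$ is acyclic, we can label $S$ by distinct integers $x_a\in\{1,\dots,|S|\}$ that increase along its arcs. For an order $D\subseteq H$ and $b\notin S$, put
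\[
x_b=\max\big(\{0\}\cup\{x_a:a\in S,\ (a,b)\in D\}\big)+\frac{1+|\{a\in[m]:(a,b)\in D\}|}{m+1}.
\]
The fraction lies in $[1/(m+1),m/(m+1)]$. We claim that $x_b-x_a\ge1/(m+1)$ for every $(a,b)\in D$.
\begin{itemize}
\item If $a\in S$, this is immediate from the definitions.
\item If $a\notin S$ and $b\in S$, transitivity shows that the maximum in the formula for $x_a$ is at most $x_b-1$.
\item If $a,b\notin S$, transitivity shows that the maximum for $b$ is at least that for $a$, and that $b$ has more predecessors than $a$.
\end{itemize}

Set $\mu(a,w_p)=\epsilon x_a$. There are finitely many points $w_p$, so a small constant $\epsilon>0$ yields a law $P_D\in\mathcal M$ for every $D$. For $\Delta\le\epsilon/(m+1)$ we have $D\subseteq D_\Delta(P_D)$.

The values of $\mu(a,w_p)$ with $p_a>0$ do not depend on $D$. Hence all the $P_D$ give the same law of the observed data, and any procedure has the same distribution $q$ of decisions under each of them. By monotonicity and \eqref{eq:val}, its maximal risk is at least $\val(H)=V_m$. Convergence to $V_m$ follows from Theorem~\ref{thm:upper} with $r=m$. \qed

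\section{Proof of Theorem~\ref{thm:moments}}

\paragraph{Reduction.}
Consider the monomials of degree exactly $r$ in the variables $p_1,\dots,p_m,z_1,\dots,z_m$. Call such a monomial \emph{admissible} if it contains at least one $z$ variable and its set of provider indices belongs to $\cS$. Write $pu=(p_au_a)_{a\in[m]}$, and let $M(p,u)$ be the vector of admissible monomials evaluated at $z=pu$.

Given property 1, property 3 follows once $\E_{\Pi_D}M$ does not depend on $D$. Indeed, moments without a $z$ variable are determined by $\nu$. Monomials whose index set is outside $\cS$ vanish when $p\in\Sigma$ and $z=pu$. Moments of degree $N<r$ are sums of moments of degree $r$, because $\sum_ap_a=1$.

Let $p^{(1)},p^{(2)},\dots$ be dense in $\Sigma$. Choose $t_0\in(0,1)$ so small that
\[
\nu_h=(1-t_0)\nu_0+t_0\,\mathrm{Unif}\{p^{(1)},\dots,p^{(h)}\}
\]
satisfies \eqref{eq:slack} for every $h\ge1$. Under common support, take $\nu_0$ to be the point mass at $(1/m,\dots,1/m)$ and take every $p^{(l)}$ with positive coordinates.

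For each order $D\subseteq H$, let
\[
U_D=\{u\in[-1,1]^m:u_a<u_b\text{ for all }(a,b)\in D\}.
\]
This set is nonempty and is closed under multiplication by $t\in(0,1]$. Its closure $\bar U_D$ is defined by the corresponding weak inequalities. Let $\mathcal C_{D,h}$ be the set of vectors $\E_\Pi M$, where $\Pi$ ranges over the finitely supported laws on $\Sigma\times U_D$ with first marginal $\nu_h$. It is nonempty and convex.

It suffices to show that $\bigcap_D\mathcal C_{D,h}\neq\emptyset$ for some $h$. A common point supplies the laws $\Pi_D$, and their finite supports supply $\gamma$. Suppose, for a contradiction, that the intersection is empty for every $h$.

\paragraph{Separation.}
Fix $h$. The convex set $\prod_D\mathcal C_{D,h}$ is disjoint from the diagonal subspace. In finite dimension, some nonzero linear functional therefore vanishes on the diagonal and is nonnegative on the product. Equivalently, there are linear combinations $g_D(p,z)$ of admissible monomials, not all zero, such that
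\[
\sum_Dg_D=0\qquad\text{and}\qquad\sum_D\E_{\Pi_D}[g_D(p,pu)]\ge0
\]
for every choice of laws $\Pi_D$ of the allowed form.

Fix $D$, $l\le h$ and $u^0\in U_D$. Under $\Pi_D$, let $u=u^0$ when $p=p^{(l)}$, and $u=tu^0$ otherwise. Under each other $\Pi_{D'}$, let $u$ be $t$ times a fixed element of $U_{D'}$. Admissible monomials vanish at $z=0$, so letting $t\downarrow0$ gives
\[
g_D(p^{(l)},p^{(l)}u^0)\ge0 .
\]
Now normalize the joint coefficient vector of the $g_D$ to have length one, and take a subsequential limit as $h\to\infty$. By density and continuity, we obtain linear combinations $g_D$ of admissible monomials, not all zero, with
\begin{equation}\label{eq:cert}
\sum_Dg_D=0,\qquad g_D(p,pu)\ge0\quad\text{for all }p\in\Sigma,\ u\in\bar U_D .
\end{equation}

\paragraph{The polynomials must vanish.}
Fix $S\in\cS$ with $|S|\le r$. Since $H[S]$ is acyclic, the set
\[
\mathcal U=\{u\in(-1,1)^S:u_a<u_b\text{ for all }(a,b)\in H[S]\}
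\]
is nonempty and open. For $u\in\mathcal U$ and an order $D\subseteq H$, define
\[
u^D_b=\max\big(\{-1\}\cup\{u_a:a\in S,\ a=b\text{ or }(a,b)\in D\}\big),\qquad b\in[m].
\]
The vector $u^D$ agrees with $u$ on $S$, because $D[S]\subseteq H[S]$. It lies in $\bar U_D$, because $D$ is transitive.

If $p\in\Sigma$ has support $S$, then $z=pu^D$ is the same for all $D$. By \eqref{eq:cert}, the numbers $g_D(p,z)$ are nonnegative and sum to zero, so all of them are zero.

Set the variables with indices outside $S$ to zero. By homogeneity, the resulting restriction of $g_D$ vanishes on
\[
\{(p,pu):p\in(0,\infty)^S,\ u\in\mathcal U\},
\]
which is a nonempty open subset of $\mathbb R^{2|S|}$. The restriction is therefore the zero polynomial. In other words, every monomial whose indices lie in $S$ has coefficient zero in $g_D$.

The index set of any admissible monomial belongs to $\cS$ and has at most $r$ elements. Hence every $g_D$ is zero, which is the desired contradiction. \qed

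\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{The priors.}
Let $H$ be $r$-consistent with $\val(H)=V_r$, and apply Theorem~\ref{thm:moments}. There are finitely many digraphs on $[m]$, so the constants below can be chosen independently of the task. Put
\[
\epsilon=\Delta/\gamma,\qquad J=\big\lfloor\tfrac12\{L/(2\epsilon)\}^{1/\beta}\big\rfloor,\qquad k=J^d .
\]
For $\Delta\le\Delta_0$ with $\Delta_0$ small, we have $\epsilon\le1/4$, $J\ge1$ and $k\ge c\Delta^{-d/\beta}$.

Divide $[0,1]^d$ into $k$ equal cubes. Let $Q_j$ be the cube concentric with the $j$th one and with half its side, and let $W$ be uniform on $\bigcup_jQ_j$. For an order $D\subseteq H$, draw $(p_j,u_j)$, $j\le k$, independently from $\Pi_D$, and set
\[
\pi(a,w)=p_{ja},\qquad\mu(a,w)=\tfrac12+\epsilon u_{ja}\qquad(w\in Q_j).
\]
Different $Q_j$ are at distance at least $1/(2J)$, and $2\epsilon\le L(2J)^{-\beta}$. So Assumption~\ref{as:smooth} holds. By property 2, the resulting law $P$ has $D\subseteq D_\Delta(P)$.

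Assumption~\ref{as:overlap} holds on the event $\mathcal E$ that $k^{-1}\sum_j\min_{a\in S}p_{ja}\ge\kappa$ for all $S\in\cS$. By \eqref{eq:slack} and Hoeffding's inequality, $\Pr(\mathcal E^c)\le2^me^{-ck}$. Under common support, all propensity scores are at least the smallest coordinate of an atom of $\nu$, which is a positive constant.

\paragraph{Distance between the mixtures.}
Let $\mathbb Q_D$ be the law of the sample, averaged over this prior. The covariates have the same law under every $\mathbb Q_D$. Given the covariates, the data from different cubes are independent. In a cube holding $N$ patients, the providers and outcomes have mass function
\[
f_D(a_1,y_1,\dots,a_N,y_N)=\E_{\Pi_D}\prod_{i=1}^Np_{a_i}\big\{\tfrac12+\epsilon(2y_i-1)u_{a_i}\big\}.
\]
If $N\le r$, expanding the product and using property 3 shows that $f_D$ does not depend on $D$. For any $N$, property 1 gives
\[
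(\tfrac12-\epsilon)^N\,\E_\nu\prod_ip_{a_i}\ \le\ f_D\ \le\ (\tfrac12+\epsilon)^N\,\E_\nu\prod_ip_{a_i}.
\]
Thus $f_D$ and $f_\emptyset$ have the same support, and on it
\[
|\log(f_D/f_\emptyset)|\le N\log\frac{1+2\epsilon}{1-2\epsilon}\le8\epsilon N .
\]
Since $1-e^{-x}\le x$, it follows that
\[
\sum\big(\sqrt{f_D}-\sqrt{f_\emptyset}\big)^2\le(4\epsilon N)^2\sum(f_D+f_\emptyset)=32\epsilon^2N^2 .
\]
Squared Hellinger distance is subadditive over products, and it bounds squared total variation. Also $N^2\,\I[N>r]\le2N(N-1)\cdots(N-r)$, and each cube has $N\sim\mathrm{Bin}(n,1/k)$. Therefore
\[
\mathrm{TV}(\mathbb Q_D,\mathbb Q_\emptyset)^2\le64\,\epsilon^2k\,(n/k)^{r+1}\le CI_{r+1}.
\]

\paragraph{The risk.}
Take any procedure, and let $q$ be the law of its decision under $\mathbb Q_\emptyset$. By \eqref{eq:val}, there are $\ell\in\mathcal L$ and an order $D\subseteq H$ with $\sum_\delta q(\delta)\ell(\delta,D)\ge V_r$. Average the risk over the prior for $D$, discarding $\mathcal E^c$. By monotonicity, the maximal risk over $\mathcal M$ is at least
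\[
\E_{\mathbb Q_D}[\ell(\hat\delta,D)]-\Pr(\mathcal E^c)\ \ge\ V_r-C\sqrt{I_{r+1}}-2^me^{-ck}.
\]
Finally, $k\ge c\Delta^{-d/\beta}$ and $I_{r+1}\ge\Delta^{2+rd/\beta}$, so the last term is also at most $C\sqrt{I_{r+1}}$. \qed

\section{Proofs of Theorems~\ref{thm:upper} and \ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $r=1$, then $\hat H$ contains every arc and the probability is zero. If $n<2m$, then $I_1\le2m$ and the bound holds for large $C$. So let $r\ge2$ and $n\ge2m$.

Fix $S\in\cS$ of size $s\in[2,r]$, and let $M$ be the number of matched sets formed for $S$. Fix $(a,b)\in D_\Delta(P)$ with $a,b\in S$, and condition on all $(W_i,A_i)$. In each matched set, subtract the outcome at provider $a$ from the outcome at provider $b$. These differences are independent and lie in $[-1,1]$. By Assumptions~\ref{as:exch} and \ref{as:smooth}, their means are almost surely at least $\Delta-LJ^{-\beta}\ge\Delta/2$. Hoeffding's inequality gives
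\begin{equation}\label{eq:hoeff}
P\big(T_S(a)\ge T_S(b)\big)\le\E_P\big[e^{-M\Delta^2/8}\big],
\end{equation}
the conditional bound being trivial when $M=0$.

We next bound $M$ from below. Call the cubes $C_1,\dots,C_k$, where $k=J^d\le C\Delta^{-d/\beta}$, and put
\[
k'=\max(k,n),\qquad\tau=\frac{\kappa}{2k'},\qquad\omega_j=\E_P\Big[\I[W\in C_j]\min_{e\in S}\pi(e,W)\Big].
\]
Attach an independent uniform variable to each patient. For each $e\in S$, the event $\{W\in C_j,A=e\}$ then contains $\lfloor\omega_j/\tau\rfloor$ disjoint events of probability exactly $\tau$. Arrange these events into disjoint bundles, each consisting of one event for every $e\in S$, all from one cube. The number of bundles is
\[
\sum_j\lfloor\omega_j/\tau\rfloor\ge\kappa/\tau-k\ge k'.
\]
Let $Z_l$ indicate that every event of bundle $l$ occurs for at least one patient. Then $M\ge\sum_lZ_l$.

Assumption~\ref{as:overlap} forces $s\kappa\le1$, so $ns\tau\le1/2$. By considering the case in which each event of the bundle occurs exactly once,
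\[
\E_PZ_l\ge n(n-1)\cdots(n-s+1)\,\tau^s(1-s\tau)^{n-s}\ge\tfrac12(n\tau/2)^s\ge c\,(n/k')^r .
\]
Multinomial counts are negatively associated, and so are increasing functions of disjoint sets of them \citep{joagdev1983}. Hence, for $0<t\le1$,
\[
\E_P\big[e^{-tM}\big]\le\prod_l\E_P\big[e^{-tZ_l}\big]\le\exp\Big(-\frac t2\sum_l\E_PZ_l\Big)\le\exp\{-c\,t\,k'(n/k')^r\}.
\]
We have $k'(n/k')^r=\min(n,n^rk^{1-r})$. Taking $t=\Delta^2/8$ therefore bounds \eqref{eq:hoeff} by $e^{-c\min(I_1,I_r)}$. A union bound over $S$, $a$ and $b$ proves the first claim.

On the event $D_\Delta(P)\subseteq\hat H$, the conditional expectation of each loss given the data is at most $\val(\hat H)\le V_r$. Otherwise the loss is at most one. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that $I_r=(\Delta/\rho_r)^{2+(r-1)d/\beta}$ and $\rho_1\le\rho_r$. If $\Delta_n\gg\rho_r$, then $\min(I_1,I_r)\to\infty$, and Theorem~\ref{thm:upper} gives $\limsup R_n(\Delta_n)\le V_r$. If $\Delta_n\ll\rho_{r+1}$, then $I_{r+1}\to0$, and Theorem~\ref{thm:lower} gives $\liminf R_n(\Delta_n)\ge V_r$. In addition, $R_n\le V_1$ by ignoring the data, and $R_n\ge V_m$ by Theorem~\ref{thm:id}. This proves part 1.

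For part 2, apply Theorem~\ref{thm:lower} with $r-1$ in place of $r$. For small enough $c$ and all $\Delta\le c\rho_r$, it gives $R_n(\Delta)\ge V_{r-1}-C\sqrt{I_r}>\eta$. For large enough $C$ and $n$, Theorem~\ref{thm:upper} gives $R_n(C\rho_r)\le\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tasks}}

Under common support, a digraph is $r$-consistent exactly when it is \emph{$r$-free}, meaning that it has no cycle of length at most $r$. An $m$-free digraph is acyclic, so some ranking reverses none of its arcs. That ranking, its first provider and its last $K$ providers have loss zero in the respective tasks. Hence $V_m=0$.

For the lower bounds on $V_r$ we use two observations. A matching, that is, a set of arcs with no shared endpoints, is an order. Also, the maximum over $D$ in \eqref{eq:val} is at least the average over any list of orders contained in $H$.

\subsection{Award}

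Put $j=\lceil m/r\rceil-1$, and let $H$ have the arcs $(a,a+i)$ modulo $m$, for $1\le i\le j$. It is $r$-free because $rj<m$. Split the circle into at most $r$ intervals, each with at most $j+1$ providers. Let the first provider of each interval dominate the others in that interval. This defines an order contained in $H$ with at most $r$ undominated providers. Each provider is undominated in at most $r$ of the $m$ rotations of this order. So $V_r\ge1-r/m$.

Conversely, let $H$ be $r$-free, and let $b$ be a vertex of minimum in-degree $e$. Choose uniformly among $b$ and its in-neighbors. In any order $D\subseteq H$, either $b$ is undominated or, by transitivity, some undominated provider dominates $b$. That provider is an in-neighbor of $b$. Hence $1-\val(H)\ge1/(e+1)$.

\citet{chvatal1983} prove that a digraph with $m$ vertices and minimum out-degree $e\ge1$ has a cycle of length at most $2m/(e+1)$. Applying this to $H$ with its arcs reversed gives $1/(e+1)\ge(r+1)/(2m)$. The same inequality is trivial when $e=0$.

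If $r=2$, then $H$ has at most $\binom m2$ arcs, so $e\le(m-1)/2$. For even $m$ this gives $e+1\le m/2$, and so $1-V_2=2/m$. The Caccetta--H\"aggkvist conjecture asserts that $e<m/r$, which gives the remark after the theorem.

\subsection{League Table}

\citet{fox2010} prove that, for $r\ge3$, an $r$-free digraph can be made acyclic by deleting at most $C/r^2$ times as many arcs as it has nonadjacent pairs of vertices, with $C$ absolute. A ranking that respects the remaining arcs has loss at most $C/r^2$. For $r\le2$ the upper bound is trivial.

For the lower bound, arrange $r+1$ disjoint sets of $t=\lfloor m/(r+1)\rfloor$ providers in a circle. Let $H$ contain all arcs from each set to the next. It is $r$-free. Fix a ranking, and pick one provider uniformly from each set. The cycle through these providers contains a reversed arc, and it contains any given arc of $H$ with probability $t^{-2}$. So at least $t^2$ arcs of $H$ are reversed.

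The $r+1$ links of the circle split into at most three matchings. The arcs of $H$ lying over one such matching contain no path of length two, so they form an order. Since $t\ge m/\{2(r+1)\}$,
\[
V_r\ge\frac{t^2}{3\binom m2}\ge\frac1{6(r+1)^2}.
\]

\subsection{Penalty List: Upper Bound}

We use region growing, as in \citet{leighton1999}. Let $H$ be $r$-free and put $\epsilon=8\log(4m/r)/r$. If $\epsilon>1$, then $\xi>1/8$ and the bound is trivial. So assume $\epsilon\le1$.

\begin{lemma}\label{lem:sep}
Every nonempty $U\subseteq[m]$ has a subset $X$ with $|X|\le\epsilon|U|$ such that all strongly connected components of $H[U\setminus X]$ have at most $(|U|+1)/2$ vertices.
\end{lemma}

\begin{proof}
Put $t=\lfloor r/2\rfloor$. Start with $U'=U$ and $X=\emptyset$, and pick $a\in U'$. In $H[U']$, the out-ball and the in-ball of radius $t$ around $a$ meet only in $a$, since $H$ is $r$-free. One of them therefore has at most $(|U|+1)/2$ vertices. Let $B_i$ be the ball of that type with radius $i$.

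We claim that $|B_{i+1}|\le(1+\epsilon)|B_i|$ for some $0\le i\le t$. Suppose not, and put $j=\lfloor t/2\rfloor$. Then $|B_j|\ge j+1\ge r/4$ and $t+1-j\ge r/4$. Consequently
\[
m\ge|B_{t+1}|>\frac r4(1+\epsilon)^{r/4}\ge\frac r4e^{\epsilon r/8}=m,
\]
which is impossible.

For such an $i$, record $B_i$, add $B_{i+1}\setminus B_i$ to $X$, and delete $B_{i+1}$ from $U'$. Repeat until $U'$ is empty. The recorded balls are disjoint, so $|X|\le\epsilon|U|$.

Consider a strongly connected component of $H[U\setminus X]$ and the first recorded ball that it meets. The component lay inside $U'$ when that ball was formed. Within $U'\setminus X$, that ball has either no outgoing arcs or no incoming arcs. So it contains the component.
\end{proof}

For $F\subseteq U$, let $\partial_UF$ be the set of vertices of $F$ that have an arc to $U\setminus F$. We show by induction on $|U|$ that, for each $0\le K'\le|U|$, some $F\subseteq U$ of size $K'$ has $|\partial_UF|\le4\epsilon|U|$.

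The case $|U|=1$ is trivial. For $|U|\ge2$, take $X$ from Lemma~\ref{lem:sep}. The components of $H[U\setminus X]$ then have at most $3|U|/4$ vertices. If $K'\le|X|$, any $F$ will do. Otherwise, list the components so that arcs between them point only to earlier members of the list. Form $F$ from $X$, an initial run of whole components, and, if necessary, a subset of the next component chosen by the induction hypothesis. Vertices in the whole components have no arcs to $U\setminus F$. Arcs to $U\setminus F$ from the last subset stay within its component. Thus
\[
|\partial_UF|\le\epsilon|U|+4\epsilon\cdot\tfrac34|U|=4\epsilon|U| .
\]
Taking $U=[m]$ and $K'=K\ge m/4$ gives $\val(H)\le16\epsilon\le C\xi$.

\subsection{Penalty List: Lower Bound}

Expanders of large girth are the standard obstruction to removing all cycles cheaply; see the example of Alon and Seymour in \citet{seymour1995}. We need a version with prescribed size and girth.

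\begin{lemma}\label{lem:exp}
There are absolute constants $C_1,c>0$ with the following property. If $m\ge C_1r$, there is an $r$-free digraph $G$ on $v$ vertices, $4m/9\le v\le m$, with all in-degrees and out-degrees at most three, in which at least $c\,\xi\min(|F|,v-|F|)$ arcs leave each vertex set $F$.
\end{lemma}

\begin{proof}
For every large prime $q\equiv1\pmod4$, \citet{lps1988} construct a connected simple 6-regular graph with $q(q^2-1)$ or $q(q^2-1)/2$ vertices. Its girth is at least $2\log_5q$, and its second largest adjacency eigenvalue is at most $2\sqrt5$. There is such a prime in $[y,2y]$ for every large $y$. So there is an absolute constant $C_0$ such that, for each $x\ge C_0$, one of these graphs has $v_0\in[x/C_0,x]$ vertices. Its girth is at least $0.4\log v_0$. By the eigenvalue bound, each vertex set $F_0$ with $|F_0|\le v_0/2$ has at least $(6-2\sqrt5)|F_0|/2\ge|F_0|/2$ boundary edges.

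Put $\Lambda=\log(4m/r)$, $s_0=1+\lceil5r/\Lambda\rceil$ and $x=m/(3s_0)$. If $C_1$ is large enough, then $s_0\le2r$, $x\ge C_0$ and $\log(x/C_0)\ge\Lambda/2$. Take the corresponding graph, and let $s=\lfloor m/(3v_0)\rfloor$. Then $2\le s_0\le s\le C_0s_0$.

Orient the graph along an Euler circuit, and replace each arc by a directed path of $s$ arcs. Call the result $G$. It has $v=v_0(3s-2)\le m$ vertices, and $v/m\ge(3s-2)/(3s+3)\ge4/9$. Every cycle of $G$ has length at least $0.2\Lambda s_0>r$.

Suppose $b$ arcs join $F$ to its complement, counting both directions. Each vertex has equal in-degree and out-degree, so exactly $b/2$ of these arcs leave $F$. It remains to bound $b$ from below.

Let $F_0$ be the set of original vertices in $F$. After replacing $F$ by its complement if necessary, we have $|F_0|\le v_0/2$, and so $|F_0|\le2b$. A subdivided path that meets $F$ either has an endpoint in $F_0$ or contains one of the $b$ arcs. Hence
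\[
|F|\le|F_0|+(s-1)(6|F_0|+b)\le13sb .
\]
Thus $b\ge\min(|F|,v-|F|)/(13s)$. The lemma follows because $1/s\ge\xi/(7C_0)$.
\end{proof}

We may assume $C_1\ge15$. First suppose $m<C_1r$, so that $\xi\le C/m$. Let $H$ be a cycle through all $m$ providers. Some arc leaves any penalty list, and the cycle splits into at most three matchings. So $V_r\ge1/(3K)\ge c\,\xi$.

Now suppose $m\ge C_1r$. Place $G$ on $v$ of the providers, which we call the core. Let $E$ consist of all arcs from the other providers to the core. Then $H=G\cup E$ is $r$-free. Greedy edge coloring splits $G$ into matchings $G_1,\dots,G_{11}$, and each $G_i\cup E$ is an order.

Fix a penalty list $F$. At least $v-K\ge m/8$ core providers are not on it. If at least half of $F$ lies outside the core, the loss is at least $1/2$ under each of the eleven orders. Otherwise $F$ contains at least $m/8$ core providers, so at least $c\,\xi m/8$ arcs of $G$ leave $F$. The arcs of a matching have distinct tails. The average loss over the eleven orders is therefore at least $c\,\xi m/(88K)\ge c\,\xi/88$.

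\subsection{Pairwise Guarantees}

A single arc is an order, so for nonempty $H$,
\[
\val(H)=\min_q\ \max_{e\in H}\ q(e\text{ is reversed}).
\]
This is at least the smallest fraction of the arcs of $H$ that a ranking can reverse.

If $m<C_1r$, a cycle through all providers gives $V_r\ge1/m\ge c\,\xi$. Otherwise take $H=G$ from Lemma~\ref{lem:exp}. Given a ranking, let $F$ be the $\lfloor v/2\rfloor$ lowest-ranked vertices of $G$. Every arc leaving $F$ is reversed. There are at least $c\,\xi\lfloor v/2\rfloor$ such arcs, out of at most $3v$ in total. This proves the lower bound.

For the upper bound, let $H$ be $r$-free. By the minimax theorem, $\val(H)$ is the maximum, over probability weights $(w_e)_{e\in H}$, of the least weight that a ranking reverses. We use the following result of \citet{even1998}, which builds on \citet{seymour1995}. Suppose $m\ge3$ and the numbers $x_e\ge0$ sum to at least one along every cycle. Then some set of arcs of weight at most $C(\log m)(\log\log m)\sum_ew_ex_e$ meets every cycle, with $C$ absolute.

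Since $H$ is $r$-free, we may take $x_e=1/r$ for all $e$. A ranking that respects the remaining arcs then reverses weight at most $C(\log m)(\log\log m)/r$. \qed

\end{document}
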